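# More Negative Samples Can Hurt Optimal Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Dikkala and Kamath (2022) proved that, for equally likely non-overlapping classes, the minimizer of the population contrastive loss does not depend on the number $m$ of negative samples. They conjectured that for arbitrary class probabilities its downstream loss is non-increasing in $m$. We disprove this conjecture and exhibit three kinds of harm. (i) For every inverse temperature $\beta$ and every $m_0$, there is a three-class problem on which every $m>m_0$ is strictly worse than every $m\le m_0$. (ii) For $\beta\ge8$, there are problems on which classes are perfectly separated up to $m=6e^{\beta/2}+O(1)$ and are mapped to a single point beyond it. (iii) Additional negatives can shrink the distance between two classes carrying almost all of the data from more than $\sqrt2$ to nearly zero. On the positive side, among $C$ classes, two classes of total probability above $(C-1)e^{-\beta}$ never merge. A replace-one bound in the proofs parallels the idea of Li, Wei, Yang and Ying (2026) that the negatives form the training set of a stable one-dimensional learning problem.

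## 1 Introduction

Contrastive representation learning (CRL) trains an encoder $f$ to score a positive partner $\mathbf x^+$ of an anchor $\mathbf x$ above $m$ negative samples. For unit-norm outputs and inverse temperature $\beta>0$, the standard objective is (van den Oord et al., 2018; Chen et al., 2020)

$$
\mathcal L_m(f)=\mathbb E\log\Big(1+\sum_{j=1}^m\exp\big(\beta f(\mathbf x)^\top(f(\mathbf x_j^-)-f(\mathbf x^+))\big)\Big).\tag{1}
$$

Whether $m$ can be too large has been debated since the first analyses of this objective. Some downstream guarantees deteriorate with $m$, because a negative may share the anchor's class. Others improve with $m$. Neither kind of bound determines how the learned representation itself behaves.

Awasthi et al. (2022) therefore studied the exact minimizer $f_m$ of Eq. (1), which involves no estimation, optimization or approximation error. For equally likely classes with disjoint supports, they showed that $f_m$ is a regular simplex for every $m$. For unequal class probabilities, they conjectured from numerical evidence that the downstream loss of $f_m$ never increases with $m$.

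**The first contribution** of this paper is a disproof of that conjecture. It fails at every temperature, at every scale of the downstream classifier, and at any prescribed step $m_0\to m_0+1$. When the same loss is used upstream and downstream, three classes suffice. This is the fewest possible, since two classes are always placed at antipodal points.

**The second contribution** is to show that the harm does not depend on the choice of downstream loss. Additional negatives can make classes identical, and we locate the onset up to an additive constant. They can also remove almost all of the margin between the most frequent classes. In the other direction, we give a condition on the class probabilities under which classification is perfect for every $m$.

The main difficulty is that a single distribution must be analyzed for all $m$ at once. Our examples contain rare classes of total probability $q$, and such classes appear among the negatives of most anchors once $m\gg1/q$. Li et al. (2026) write the log-sum-exp as a minimization over one scalar and control the effect of finite $m$ by algorithmic stability. We use a similar replace-one bound for the gradient of the loss. The rare classes supply about $mq$ negatives and each has influence $O(1/m)$, so their total influence is $O(q)$ for every $m$.

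### 1.1 Related Work

Saunshi et al. (2019) introduced the latent class model used here. They also gave examples, with restricted families of encoders, in which more negatives hurt. Ash et al. (2022), Nozawa and Sato (2021) and Bao et al. (2022) refined the dependence on $m$ in bounds relating contrastive and supervised losses. Wang and Isola (2020) studied the limit $m\to\infty$. Li et al. (2026) proved that the limiting loss is consistent for retrieval and obtained generalization bounds that improve with $m$. They do not study how the minimizer of Eq. (1) varies with $m$.

The closest work is that of Awasthi et al. (2022) and Nguyen et al. (2026). Both reduce the problem to a convex program over Gram matrices, and Lemma 2.1 below is not new. Nguyen et al. also establish the symmetry among equally likely classes. They further prove that minority classes merge under sufficiently strong imbalance, a phenomenon found in supervised learning by Fang et al. (2021). To our knowledge, it has not been shown before that increasing $m$ on a fixed distribution of this kind can cause merging or raise the downstream loss.

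## 2 Problem Formulation

### 2.1 The latent class model

There are $C\ge3$ classes, with a prior $\rho$ whose entries are positive. The class-conditional distributions $\mathcal P_1,\dots,\mathcal P_C$ have disjoint supports. In Eq. (1), we draw $a\sim\rho$ and then $\mathbf x,\mathbf x^+\sim\mathcal P_a$ independently. Each negative is generated independently by drawing $c_j\sim\rho$ and $\mathbf x_j^-\sim\mathcal P_{c_j}$.

An encoder is any measurable map into the unit sphere of $\mathbb R^d$, where $d\ge C$. We write $f_m$ for any minimizer of $\mathcal L_m$.

| Symbol | Description |
|---|---|
| $\mathcal Z$ | Positive semidefinite $C\times C$ matrices with unit diagonal |
| $\theta$ | $e^{-2\beta}$ |
| $t_{ab}$ | $e^{\beta(Z_{ab}-1)}\in[\theta,1]$, for $Z\in\mathcal Z$ |
| $\nu_a$ | Law of $t_{ac}$ when $c\sim\rho$ |
| $D_a$ | Mean of $\nu_a$, which satisfies $\max(\rho_a,\theta)\le D_a\le1$ |

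**Lemma 2.1** (Awasthi et al., 2022). *A minimizer $f_m$ exists, and on each class $c$ it is almost surely equal to a unit vector $u_c$. The Gram matrix of these vectors is the unique minimizer over $\mathcal Z$ of the strictly convex function*

$$
F_m(Z)=\sum_a\rho_a\,\mathbb E\log\Big(1+\sum_{j=1}^m t_{ac_j}\Big).
$$

For completeness, Appendix A.1 contains a proof.

### 2.2 Downstream evaluation

A linear probe is a tuple $W=(w_1,\dots,w_C)$ with $\|w_b\|\le1$. For a scale $r>0$, define

$$
\ell_c(u,W)=\log\sum_{b=1}^C e^{r\,u^\top(w_b-w_c)},\qquad
\mathcal R_r(f)=\min_W\ \mathbb E_{c\sim\rho,\ \mathbf x\sim\mathcal P_c}\,\ell_c(f(\mathbf x),W).
$$

The choice $r=\beta$ uses the same logistic loss upstream and downstream. Let $\mathcal R_r^{\rm mean}(f)\ge\mathcal R_r(f)$ denote the loss of the mean classifier $w_c=\mathbb E_{\mathcal P_c}f$. At $f_m$, both losses depend only on the Gram matrix. In this notation the conjecture reads as follows.

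**Conjecture 2.2** (Awasthi et al., 2022). *For every prior $\rho$, the downstream loss $\mathcal R_r(f_m)$ is non-increasing in $m$.*

**Remark 2.3.** Conventions for normalizing the probe vary. We treat every $r$ and both probes, so the disproof does not depend on the convention.

## 3 Stability of the Contrastive Gradient

Following Li et al. (2026), we write the logarithm as an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). For weights $T_1,\dots,T_m\in[\theta,1]$,

$$
\log\frac{1+\sum_jT_j}{m}=\min_{\mu\in\mathbb R}\ \frac1m\sum_{j=1}^m\Big[\mu-1+\Big(T_j+\frac1m\Big)e^{-\mu}\Big].
$$

This is an empirical risk minimization problem whose training set is the set of negatives. Its solution satisfies $e^{\hat\mu}=(1+\sum_jT_j)/m$, and the derivative of its value in $T_1$ is $e^{-\hat\mu}/m$. For $t\in[\theta,1]$ and a law $\nu$ on $[\theta,1]$, we therefore define

$$
\omega_m(t,\nu)=\mathbb E\,\frac{m}{1+t+T_2+\dots+T_m},\qquad T_j\overset{\text{i.i.d.}}\sim\nu.
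$$

This is the mean of $e^{-\hat\mu}$ when one training point is fixed at $t$.

**Lemma 3.1** (Stability). *Let $D$ be the mean of $\nu$. For every $m\ge1$,*

$$
\max\Big\{\frac12,\ \frac1{D+2/m}\Big\}\le\omega_m(t,\nu)\le\frac1D.\tag{2}
$$

*For every coupling $(T,T')$ of two laws $\nu,\nu'$ on $[\theta,1]$,*

$$
|\omega_m(t,\nu)-\omega_m(t',\nu')|\le\theta^{-2}\big(|t-t'|+\mathbb E|T-T'|\big).\tag{3}
$$

Eq. (2) is the analogue for gradients of the $O(1/m)$ inner error bound of Li et al. Eq. (3) supplies the uniformity in $m$. We define the *repulsion* between classes $a\ne b$ by

$$
K_{ab}=t_{ab}\big(\omega_m(t_{ab},\nu_a)+\omega_m(t_{ab},\nu_b)\big)\in[\theta,2/\theta].\tag{4}
$$

**Lemma 3.2** (Optimality conditions). *Regard $F_m$ as a function of $(Z_{ab})_{a<b}$. Then $\partial F_m/\partial Z_{ab}=\beta\rho_a\rho_bK_{ab}$. Hence $Z$ is the minimizer if and only if*

$$
\sum_{a<b}\rho_a\rho_bK_{ab}(Z)\,(Z'_{ab}-Z_{ab})\ge0\quad\text{for all }Z'\in\mathcal Z.\tag{5}
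$$

*At the minimizer, for each $a$ there is $\lambda_a\ge0$ such that*

$$
\sum_{b\ne a}\rho_bK_{ab}u_b=-\lambda_au_a.\tag{6}
$$

Both lemmas are proved in Appendix A.

**Remark 3.3.** When $m=1$, every anchor has a weight $\omega_1\in[1/2,1]$. As $m$ grows, the weight of an anchor of class $a$ tends to $1/D_a$, which is large for a rare and isolated class. Additional negatives thus shift influence towards rare anchors. This shift drives the results of Sections 4.2 and 4.3.

## 4 Downstream Effect of the Number of Negatives

### 4.1 The conjecture fails at every temperature

**Theorem 4.1.** *For every $\beta>0$, $r>0$ and integer $m_0\ge1$, there are $C$ and a prior $\rho$ such that*

$$
\mathcal R_r(f_1)=\dots=\mathcal R_r(f_{m_0})<\inf_{m>m_0}\mathcal R_r(f_m).
$$

*The same relation holds for $\mathcal R_r^{\rm mean}$. If $r\le\beta$, one can take $C=3$.*

The proof rests on two lemmas about the Gram matrix $Z^0$ of the configuration $u_2=\dots=u_C=-u_1$. Let $p=\rho_1$. At $Z^0$, class 1 has the law $\nu_1^0=p\delta_1+(1-p)\delta_\theta$, and every other class has the law $\nu_2^0=p\delta_\theta+(1-p)\delta_1$. The repulsion between class 1 and another class, and that between two other classes, are respectively

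$$
A_m(p)=\theta\big(\omega_m(\theta,\nu_1^0)+\omega_m(\theta,\nu_2^0)\big),\qquad B_m(p)=2\omega_m(1,\nu_2^0).
$$

Set $Q_m(p)=A_m(p)/B_m(p)$.

**Lemma 4.2.** *$Z^0$ minimizes $F_m$ if and only if $pQ_m(p)\ge1-p$.*

**Lemma 4.3.** *For $p\in[1/2,1)$, the sequence $Q_m(p)$ is strictly decreasing in $m$, and $Q_1(p)=2\theta/(1+\theta)<1$.*

These lemmas allow us to choose $p$ so that $Z^0$ is optimal exactly when $m\le m_0$. We give almost all of the remaining probability to class 2, and a small total probability $q$ to the others. For $m>m_0$, the rare classes move towards class 1 by a distance bounded below independently of $m$ and $q$. This costs order $q$ downstream, while adjusting the probe recovers only $O(q^2)$. Appendix B gives the full proofs.

### 4.2 A sharp threshold for the loss of class information

Theorem 4.1 concerns a probe of bounded norm. We now show a harm that no classifier can repair. An *$(M,N,q)$ prior* has $M\ge2$ head classes of probability $(1-q)/M$ each and $N\ge2$ tail classes of probability $q/N$ each.

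**Theorem 4.4.** *For every $\beta\ge8$ there is $q_0>0$ such that the following holds for every $(3,N,q)$ prior with $q\le q_0$.*

1. *If $m\le6e^{\beta/2}-16$, then $f_m$ maps distinct classes to distinct points, and the mean classifier makes no errors.*
2. *If $m\ge6e^{\beta/2}+72$, then $f_m$ maps all $N$ tail classes to the same point.*

In the second case, every classifier based on $f_m$ has error at least $q(1-1/N)$ under $\rho$. Its class-balanced error is at least $(N-1)/(N+3)$, which can be arbitrarily close to one.

The minimizer is unique, so it is invariant under permutations of the heads and of the tails. Its off-diagonal entries therefore take three values $Z_{\rm HH},Z_{\rm HT},Z_{\rm TT}$. We index $t$, $K$ and $D$ in the same way. Let $h,\eta\in[0,1]$ be the norms of the average head vector and the average tail vector:

$$
h^2=\frac{1+(M-1)Z_{\rm HH}}M,\qquad \eta^2=\frac{1+(N-1)Z_{\rm TT}}N.
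$$

**Lemma 4.5.** *For an $(M,N,q)$ prior, the minimizer satisfies $Z_{\rm HT}=-h\eta$ and*

$$
(1-q)hK_{\rm HH}\le q\eta K_{\rm HT},\qquad q\eta K_{\rm TT}\le(1-q)hK_{\rm HT}.\tag{7}
$$

*Let $\Lambda=K_{\rm HT}^2/(K_{\rm HH}K_{\rm TT})$. If $\eta=1$, then $\Lambda\ge1$. If $h<1$ and $\eta<1$, then $\Lambda\le1$.*

Theorem 4.4 follows by evaluating $\Lambda$ with Lemma 3.1. The next result shows that, for a fixed number of classes, merged classes must be exponentially rare in $\beta$.

**Proposition 4.6.** *For every prior and every $m$, if $f_m$ maps two classes $a\ne b$ to the same point, then $\rho_a+\rho_b\le(C-1)e^{-\beta}$.*

In particular, if the two smallest class probabilities sum to more than $(C-1)e^{-\beta}$, the classification error is zero for all $m$. For classification error, this extends the conclusion of Awasthi et al. to a range of non-uniform priors. The proofs are in Appendices C.1–C.3.

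### 4.3 Loss of margin between frequent classes

A long tail can also push the frequent classes together.

**Theorem 4.7.** *Consider a $(2,N,q)$ prior with $4e^{-\beta}<q\le1/3$ and $N\ge e^{2\beta}$. For $m=1$, the two head vectors satisfy $u_1^\top u_2<0$. For every $m\ge2e^{2\beta}$, they satisfy*

$$
u_1^\top u_2\ge1-\frac1\beta\log\frac{3600\,\beta^2}{q}.
$$

The proof is in Appendix C.4. To interpret the bound, take $q=1/\beta$ with $\beta$ large. The two heads then carry almost all of the data, yet their distance falls from more than $\sqrt2$ to $O(\sqrt{\log\beta/\beta})$.

On the binary task between the heads, the best probe has loss $\log(1+e^{-r\|u_1-u_2\|})$. Jensen's inequality gives this as a lower bound, and the unit vectors $w_1=-w_2\propto u_1-u_2$ attain it. Given $\varepsilon>0$, choose $r$ large and then $\beta$ large. Additional negatives then raise this loss from below $\varepsilon$ to within $\varepsilon$ of $\log2$, the loss of random guessing.

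## 5 Numerical Illustration

The values below come from the formulas above and involve no training.

For Theorem 4.1, take $\beta=r=1$, $C=3$ and $p=0.83$. Then

$$
Q_2(p)\approx0.191<\frac{1-p}{p}\approx0.205<Q_1(p)\approx0.238.
$$

Condition (9) of Appendix B.3 also holds, since it reads $4.88>4.40$. For all small $q>0$, the prior $(0.83,\,0.17-q,\,q)$ is therefore a counterexample in which one negative is strictly better than any larger number.

For Theorem 4.4, take the common temperature $1/\beta=0.1$ and $q\le q_0$. All classes are separated for $m\le874$, and the tail classes coincide for $m\ge963$.

## 6 Conclusion

For the logistic contrastive loss, more negatives can hurt even with infinite data, exact optimization, unrestricted encoders and non-overlapping classes. Class imbalance alone is enough. This is compatible with generalization bounds that improve with $m$: more negatives approximate the limiting objective better, but the minimizer of that objective on the sphere can be a worse representation.

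The increase proved in Theorem 4.1 is small, and the large effect in Theorem 4.7 requires exponentially many classes. It remains open how large the increase of the full $C$-way loss can be when $r=\beta$, and whether that loss is monotone for priors close to uniform.

## A Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2.1

Given $f$, let $\bar f_a=\mathbb E_{\mathcal P_a}f$. Set $Z_{aa}=1$ and $Z_{ab}=\bar f_a^\top\bar f_b$ for $a\ne b$. Since $\|\bar f_a\|\le1$, we have $Z\in\mathcal Z$.

Condition on the classes $a,c_1,\dots,c_m$. The $j$-th exponent in Eq. (1) has mean $\beta(\bar f_a^\top\bar f_{c_j}-\|\bar f_a\|^2)$. This is at least $\beta(Z_{ac_j}-1)$, with strict inequality if $c_j\ne a$ and $\|\bar f_a\|<1$.

The map $y\mapsto\log(1+\sum_je^{y_j})$ is convex and strictly increasing in each coordinate. Jensen's inequality therefore gives $\mathcal L_m(f)\ge F_m(Z)$. Equality forces $\|\bar f_a\|=1$ for all $a$, which means that $f$ is almost surely constant on each class.

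Conversely, the supports are disjoint and $d\ge C$, so every $Z\in\mathcal Z$ is realized by a classwise constant encoder with $\mathcal L_m(f)=F_m(Z)$. The set $\mathcal Z$ is compact and convex, and $F_m$ is a sum of continuous convex terms. For each $a\ne b$, one of these terms is a positive multiple of $\log(1+me^{\beta(Z_{ab}-1)})$. Hence $F_m$ is strictly convex. ∎

### A.2 Proof of Lemma 3.1

Let $S=T_2+\dots+T_m$. The lower bounds follow from $1+t+S\le m+1$ and from Jensen's inequality with $\mathbb E(1+t+S)\le2+mD$.

For the upper bound, we exchange a fresh sample with a training point, as in Bousquet and Elisseeff (2002). Let $T_1\sim\nu$ be independent of $S$. Since $T_1\le1$, exchangeability gives

$$
D\,\omega_m(t,\nu)=\mathbb E\frac{mT_1}{1+t+S}\le\mathbb E\frac{mT_1}{T_1+S}=1.
$$

For Eq. (3), note that $e^{\hat\mu}\ge\theta$ for every training set. Replacing $T_j$ by $T_j'$ therefore changes $e^{-\hat\mu}$ by at most $|T_j-T_j'|/(m\theta^2)$. Draw the pairs $(T_j,T_j')$, $j\ge2$, independently from the coupling. Replace the $m$ points one at a time and take expectations. ∎

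### A.3 Proof of Lemma 3.2

By symmetry among the negatives, the derivative in $Z_{ab}$ of the term with anchor class $a$ is

$$
\rho_a\,\mathbb E\frac{\beta t_{ab}\sum_j\mathbb I[c_j=b]}{1+\sum_jt_{ac_j}}=\beta\rho_a\rho_b\,t_{ab}\,\omega_m(t_{ab},\nu_a).
$$

Adding the term with anchor class $b$ gives the gradient. Eq. (5) is then the first-order condition for a convex problem.

Let $g$ be the left side of Eq. (6). Replace $u_a$ by an arbitrary unit vector $v$. Eq. (5) gives $g^\top v\ge g^\top u_a$ for all such $v$, so $g=-\|g\|u_a$. ∎

## B Proofs in Section 4.1

### B.1 Proof of Lemma 4.2

Let $Z'$ be the Gram matrix of unit vectors $u'_c$. Put $v=\sum_{c\ge2}\rho_cu'_c$ and $s=\|v\|\le1-p$. Up to an additive constant, $\sum_{a<b}\rho_a\rho_bK_{ab}(Z^0)Z'_{ab}$ equals

$$
pA_m\,v^\top u_1'+\tfrac12B_ms^2\ \ge\ -pA_ms+\tfrac12B_ms^2.
$$

Equality holds when $u_1'=-v/s$. In particular it holds at $Z'=Z^0$, where $s=1-p$.

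If $pA_m\ge(1-p)B_m$, the right side is minimized over $[0,1-p]$ at $s=1-p$, so Eq. (5) holds. Otherwise the right side is strictly increasing near $1-p$. Starting from $Z^0$, rotate $u_3'$ slightly and set $u_1'=-v/s$. This lowers $s$ and violates Eq. (5). ∎

### B.2 Proof of Lemma 4.3

The value of $Q_1$ follows from $\omega_1(t,\nu)=1/(1+t)$.

For $i=1,2$, let $\Phi_i(\xi)=\mathbb E_{T\sim\nu_i^0}e^{-\xi T}$, which decreases strictly from 1 to 0. Define $\xi_i(s)$ by $\Phi_i(\xi_i(s))=e^{-s}$. Using $1/y=\int_0^\infty e^{-\xi y}d\xi$ and substituting $\xi=\xi_i(s)$, we obtain

$$
\frac{\omega_m(t,\nu_i^0)}m=\int_0^\infty e^{-(1+t)\xi}\,\Phi_i(\xi)^{m-1}d\xi=\int_0^\infty e^{-ms}g_{i,t}(s)\,ds,
\qquad g_{i,t}(s)=\frac{e^{-(1+t)\xi_i(s)}}{-\Phi_i'(\xi_i(s))}.
$$

Let $k_i(s)$ be the value of $-\Phi_i'/\Phi_i$ at $\xi_i(s)$, so that $\xi_i'=1/k_i$. Since $T\in\{\theta,1\}$, we have $T^2=(1+\theta)T-\theta$. Hence $-\Phi_i''/\Phi_i'=1+\theta-\theta/k_i$ at $\xi_i(s)$, and

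$$
-(\log g_{i,t})'=\frac{t-\theta}{k_i}+\frac{\theta}{k_i^2}.
$$

Because $p\ge1/2$, we have $\Phi_1\le\Phi_2$ and thus $\xi_1\le\xi_2$. It follows that

$$
k_1=\theta+(1-\theta)\,p\,e^{s-\xi_1}\ \ge\ \theta+(1-\theta)(1-p)\,e^{s-\xi_2}=k_2.
$$

Consequently, for $i=1,2$,

$$
-(\log g_{i,\theta})'\le\theta/k_2^2<-(\log g_{2,1})'.
$$

The function $J=\theta(g_{1,\theta}+g_{2,\theta})/(2g_{2,1})$ is therefore strictly increasing.

Let $\mathbb E_m$ denote expectation under the density proportional to $e^{-ms}g_{2,1}(s)$. Then $Q_m=\mathbb E_mJ$ and $Q_{m+1}=\mathbb E_m[Je^{-s}]/\mathbb E_m[e^{-s}]$. A strictly increasing function and a strictly decreasing function of $s$ have negative covariance. Hence $Q_{m+1}<Q_m$. ∎

### B.3 Proof of Theorem 4.1

**Step 1: choice of the prior.** The function $p\mapsto pQ_{m_0+1}(p)-(1-p)$ is continuous. It is negative at $1/2$ by Lemma 4.3. It is positive near 1, because Eq. (4) gives $Q_m\ge\theta^2/2$. Let $p_*$ be its smallest zero in $(1/2,1)$. By Lemma 4.3, every $p>1/2$ slightly below $p_*$ satisfies

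$$
pQ_{m_0}(p)>1-p>pQ_{m_0+1}(p).\tag{8}
$$

Write $n=C-1$ and $\sigma=e^{-2r}$. We also require

$$
\frac p{1-p}>\frac{1+n\sigma}{\sigma(n+\sigma)}.\tag{9}
$$

The right side tends to 1 as $n\to\infty$, so Eq. (9) holds for large $C$.

We show that $n=2$ suffices when $r\le\beta$. For $p\ge1/2$, direct calculation gives

$$
A_2=\frac{6\theta(1+\theta)}{(2+\theta)(1+2\theta)},\qquad
B_2=\frac{4p}{2+\theta}+\frac{4(1-p)}3\ge\frac{2(5+\theta)}{3(2+\theta)}.
$$

Therefore

$$
\frac{p_*}{1-p_*}\ge\frac1{Q_2(p_*)}\ge\frac{(5+\theta)(1+2\theta)}{9\theta(1+\theta)}>\frac{1+2\theta}{\theta(2+\theta)}\ge\frac{1+2\sigma}{\sigma(2+\sigma)}.
$$

The strict inequality uses $(5+\theta)(2+\theta)-9(1+\theta)=(1-\theta)^2$. The last one holds because $\sigma\ge\theta$ and the final expression equals $\frac1{2\sigma}+\frac3{2(2+\sigma)}$. So Eq. (9) holds with $n=2$ when $p$ is close to $p_*$.

Fix $p$ and $C$ satisfying Eqs. (8) and (9), and take

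$$
\rho=\Big(p,\ 1-p-q,\ \frac q{C-2},\dots,\frac q{C-2}\Big).
$$

In the rest of the proof, constants may depend on $\beta,r,m_0,p,C$, but not on $m$, $q$ or the probe. By Lemmas 4.2 and 4.3, the minimizer is $Z^0$ for every $m\le m_0$. This proves the equalities in the theorem.

**Step 2: the minimizer for $m>m_0$.** Eq. (6) with $a=2$ reads $pK_{12}u_1+g=-\lambda_2u_2$, where $\|g\|\le2q/\theta$. Taking norms gives $|\lambda_2-pK_{12}|\le\|g\|$. Hence

$$
\alpha:=\|u_1+u_2\|\le\frac{2\|g\|}{pK_{12}}=O(q).
$$

Fix $c\ge3$ and let $\varepsilon=\|u_1+u_c\|$. All entries $Z_{ab}$ with $a,b\in\{1,2,c\}$ are within $O(\varepsilon+q)$ of those of $Z^0$. For $a\in\{1,2,c\}$, couple the laws $\nu_a$ under $Z$ and $Z^0$ by using the same class $b\sim\rho$. Since $b\ge3$ has probability $q$, Eq. (3) gives, uniformly in $m$,

$$
K_{c1}=A_m+O(\varepsilon+q),\qquad K_{c2}=B_m+O(\varepsilon+q).
$$

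The inner product of Eq. (6), for $a=c$, with $u_c$ gives $\sum_{b\ne c}\rho_bK_{cb}Z_{cb}\le0$. Thus

$$
(1-p)B_m-pA_m\le O(\varepsilon+q).
$$

By $B_m\ge1$ and Lemma 4.3, the left side is at least $1-p-pQ_{m_0+1}(p)>0$. So there is a constant $\delta>0$ such that $\varepsilon\ge\delta$ for all small $q$ and all $m>m_0$. Equivalently, $u_c^\top u_1\ge-1+\delta^2/2$.

**Step 3: the downstream loss.** Let $W^0=(u_1,-u_1,\dots,-u_1)$. For a probe $W$, put $y_b=u_1^\top w_b$ and $\Delta=\max_b\|w_b-w_b^0\|$. The quantity

$$
G(y)=p\,\ell_1(u_1,W)+(1-p)\,\ell_2(-u_1,W)
$$

is a convex function of $y\in[-1,1]^C$. At $y^0=(1,-1,\dots,-1)$, its partial derivatives satisfy $\partial_1G<0$ and $\partial_2G>0$. For $b\ge3$, Eq. (9) gives

$$
\partial_bG(y^0)=r\Big(\frac{p\sigma}{1+n\sigma}-\frac{1-p}{n+\sigma}\Big)>0.
$$

Moreover, $|y_b-y_b^0|=1-w_b^\top w_b^0\ge\|w_b-w_b^0\|^2/2$. Convexity now yields a constant $\kappa>0$ with

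$$
G(y)\ge G(y^0)+\kappa\Delta^2.
$$

Let $m>m_0$. A log-sum-exp changes by at most the largest change in its exponents. Also $(u_1+u_2)^\top u_1=\alpha^2/2$, so $|(u_1+u_2)^\top w_b|\le\alpha\Delta+\alpha^2/2$ for all $b$. These facts and Step 2 give

$$
\begin{aligned}
\ell_2(u_2,W)&\ge\ell_2(-u_1,W)-2r\alpha\Delta-r\alpha^2,\\
\ell_2(-u_1,W)&\le\log(n+\sigma)+2r\Delta,\\
\ell_c(u_c,W)&\ge\log(n+\sigma e^{r\delta^2})-2r\Delta\qquad(c\ge3).
\end{aligned}
$$

Let $\gamma=\log\frac{n+\sigma e^{r\delta^2}}{n+\sigma}>0$. Summing over the classes and then minimizing over $\Delta$, we obtain

$$
\sum_c\rho_c\ell_c(u_c,W)\ge G(y^0)+\kappa\Delta^2+\gamma q-O(q\Delta+q^2)\ge G(y^0)+\gamma q-O(q^2).
$$

For small $q$ and all $m>m_0$, it follows that

$$
\mathcal R_r^{\rm mean}(f_m)\ge\mathcal R_r(f_m)\ge G(y^0)+\gamma q/2.
$$

For $m\le m_0$, the mean classifier is $W^0$, so $\mathcal R_r(f_m)\le\mathcal R_r^{\rm mean}(f_m)=G(y^0)$. ∎

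## C Proofs in Sections 4.2 and 4.3

### C.1 Proof of Lemma 4.5

Parametrize a permutation-invariant matrix $Z$ by

$$
X=\frac{1+(M-1)Z_{\rm HH}}M,\qquad Y=\frac{1+(N-1)Z_{\rm TT}}N,\qquad
\Sigma=\begin{pmatrix}X&Z_{\rm HT}\\Z_{\rm HT}&Y\end{pmatrix}.
$$

On vectors that sum to zero within each group, $Z$ has eigenvalues $1-Z_{\rm HH}$ and $1-Z_{\rm TT}$. On vectors that are constant within each group, its quadratic form is congruent to $\Sigma$. Thus $Z\in\mathcal Z$ if and only if $\Sigma\succeq0$ and $X,Y\le1$. By Lemma 3.2,

$$
\frac2\beta\,dF_m=(1-q)^2K_{\rm HH}\,dX+2q(1-q)K_{\rm HT}\,dZ_{\rm HT}+q^2K_{\rm TT}\,dY.
$$

Since $K_{\rm HT}>0$, the minimizer has $Z_{\rm HT}=-\sqrt{XY}=-h\eta$.

The first inequality in Eq. (7) is trivial if $h=0$. Otherwise, it states that decreasing $h$ along $Z_{\rm HT}=-h\eta$ does not decrease $F_m$ to first order. The second inequality follows in the same way by decreasing $\eta$.

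If $\eta=1$, the second inequality forces $h>0$, and multiplying the two gives $\Lambda\ge1$.

If $h,\eta<1$, then $\Sigma+s\,vv^\top$ is feasible for every $v\in\mathbb R^2$ and small $s>0$. Hence

$$
(1-q)^2K_{\rm HH}v_1^2+2q(1-q)K_{\rm HT}v_1v_2+q^2K_{\rm TT}v_2^2\ge0\quad\text{for all }v,
$$

which gives $\Lambda\le1$. ∎

### C.2 Proof of Theorem 4.4

In this proof, constants depend only on $\beta$. Put $v=e^{-\beta/2}$, so that $v<1/50$.

Eqs. (4) and (7) give $h=O(q)$. For small $q$, we therefore have $h<1$, $Z_{\rm HH}=-1/2+O(q)$ and $Z_{\rm HT}=O(q)$. The law $\nu_a$ of a head can then be coupled to $\bar\nu=\frac13\delta_1+\frac23\delta_{v^3}$ with expected distance $O(q)$. Likewise, the law of a tail class can be coupled to $\delta_{v^2}$. Define

$$
\omega=\omega_m(v^3,\bar\nu),\quad \omega'=\omega_m(v^2,\bar\nu),\quad g=\frac m{1+mv^2},\quad g'=\frac m{2+(m-1)v^2}.
$$

Eq. (3) gives, uniformly in $m$ and $N$,

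$$
K_{\rm HH}=2v^3\omega+O(q),\quad K_{\rm HT}=v^2(\omega'+g)+O(q),\quad K_{\rm TT}=\frac{2m\,t_{\rm TT}}{1+t_{\rm TT}+(m-1)v^2}+O(q).
$$

The last fraction is at most $2g'$, with equality when $\eta=1$. All three main terms lie in $[\theta,2/\theta]$. Let

$$
\bar\Lambda_m=\frac{v(\omega'+g)^2}{4\omega g'}.
$$

By Lemma 4.5,

$$
\eta=1\ \Longrightarrow\ \bar\Lambda_m\ge1-O(q),\qquad\qquad \eta<1\ \Longrightarrow\ \bar\Lambda_m\le1+O(q).\tag{10}
$$

**Few negatives.** The mean of $\bar\nu$ lies in $[\frac13,\frac13+v^2]$. Eq. (2) and the trivial bound $\omega\le m$ give

$$
\frac\omega g=\frac\omega m+\omega v^2\le1+3v^2,\qquad \frac g\omega\le\frac{m/3+mv^2+2}{1+mv^2}\le\frac m3+2.
$$

Since $\omega'\le\omega$ and $g'\ge g/2$,

$$
\bar\Lambda_m\le\frac v2\Big(\frac\omega g+2+\frac g\omega\Big)\le\frac v6\,(m+15+9v^2).
$$

For $m\le6/v-16$, this is at most $1-v(1-9v^2)/6<1$. For small $q$, Eq. (10) then gives $\eta<1$. So all off-diagonal entries of $Z$ are below one, and the mean classifier is always correct.

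**Many negatives.** Since $\omega\le3$ and $\omega'\ge0$,

$$
\bar\Lambda_m\ge\frac{vg^2}{12g'}=\psi(mv^2),\qquad \psi(s)=\frac{s(2-v^2+s)}{12v(1+s)^2}.
$$

The derivative of $\psi$ has the sign of $2-v^2+v^2s$, so $\psi$ is increasing. For $m\ge6/v+72$, we obtain

$$
\bar\Lambda_m\ge\psi(6v+72v^2)=1+\frac{v\,(6-217v-876v^2-10368v^3)}{2(1+6v+72v^2)^2}>1,
$$

where the last step uses $v<1/50$. This margin does not depend on $m$ or $N$. For small $q$, Eq. (10) therefore forces $\eta=1$, which means that all tail vectors coincide. ∎

### C.3 Proof of Proposition 4.6

Suppose $u_a=u_b=u$. Then $\nu_a=\nu_b$, and $K_{ac}=K_{bc}$ for every other class $c$. Let $v$ be a unit vector orthogonal to all class vectors. For small $s\ge0$, replace $u_a$ and $u_b$ by

$$
\sqrt{1-s/\rho_a^2}\;u+\frac{\sqrt s}{\rho_a}v\qquad\text{and}\qquad\sqrt{1-s/\rho_b^2}\;u-\frac{\sqrt s}{\rho_b}v.
$$

By Lemma 3.2, the right derivative of $F_m$ at $s=0$ is

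$$
-\frac\beta2\Big(\frac1{\rho_a}+\frac1{\rho_b}\Big)\Big[(\rho_a+\rho_b)K_{ab}+\sum_{c\ne a,b}\rho_cK_{ac}Z_{ac}\Big].
$$

It must be nonnegative. Therefore

$$
(\rho_a+\rho_b)K_{ab}\le\sum_{c:\,Z_{ac}<0}\rho_cK_{ac}.
$$

We have $K_{ab}=2\omega_m(1,\nu_a)\ge1$. For each $c$ in the sum, $t_{ac}\le e^{-\beta}$. The definition of $\omega_m$ gives $\omega_m(t_{ac},\nu_a)\le2\omega_m(1,\nu_a)=K_{ab}$, and Eq. (2) gives $\omega_m(t_{ac},\nu_c)\le1/\rho_c\le K_{ab}/\rho_c$. Hence

$$
\rho_a+\rho_b\le e^{-\beta}\sum_{c\ne a,b}(\rho_c+1)\le(C-1)e^{-\beta}.\qquad∎
$$

### C.4 Proof of Theorem 4.7

**One negative.** Here $K_{ab}=2t_{ab}/(1+t_{ab})$ is increasing in $Z_{ab}$. Suppose $Z_{\rm HH}\ge0$. Since $Z_{\rm HT}\le0$, we have $K_{\rm HH}\ge K_{\rm HT}$, and Eq. (7) gives $h\le q/(1-q)\le1/2$. This contradicts $h^2=(1+Z_{\rm HH})/2\ge1/2$.

**Many negatives.** For $m\ge2/\theta$, Eq. (2) gives $1/(2D_a)\le\omega_m(t,\nu_a)\le1/D_a$. Together with $D_{\rm H}\ge1/3$ and $D_{\rm T}\le1$, this yields

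$$
K_{\rm HH}\le6t_{\rm HH},\qquad
\frac{t_{\rm HT}}{2D_{\rm T}}\le K_{\rm HT}\le\frac{4t_{\rm HT}}{D_{\rm T}},\qquad
\frac{t_{\rm TT}}{D_{\rm T}}\le K_{\rm TT}\le\frac{2t_{\rm TT}}{D_{\rm T}}.
$$

Let $\Gamma=t_{\rm TT}/t_{\rm HT}$. The second inequality in Eq. (7) gives $q\eta\Gamma\le4$. If $\eta=1$, then $\Gamma\ge e^\beta$, which contradicts $q>4e^{-\beta}$. So $\eta<1$.

Since $Z_{\rm TT}\le\eta^2$ and $Z_{\rm HT}\ge-\eta$, we have $\log\Gamma\le2\beta\eta$, and thus $\Gamma\log\Gamma\le8\beta/q$. The hypotheses imply $\beta>1$, so $8\beta/q>e$. It follows that $\Gamma\le8\beta/q$.

Because $1/N\le\theta\le t_{\rm HT}$,

$$
D_{\rm T}\le(1-q)t_{\rm HT}+q\,t_{\rm TT}+q/N\le(1+q\Gamma)\,t_{\rm HT}\le9\beta\,t_{\rm HT}.
$$

If $h=1$, then $Z_{\rm HH}=1$ and the claim holds. Otherwise Lemma 4.5 gives $\Lambda\le1$, and hence

$$
6t_{\rm HH}\ge K_{\rm HH}\ge\frac{K_{\rm HT}^2}{K_{\rm TT}}\ge\frac{t_{\rm HT}}{8D_{\rm T}\Gamma}\ge\frac q{576\beta^2}.
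$$

Thus $e^{\beta(Z_{\rm HH}-1)}\ge q/(3600\beta^2)$, which is the stated bound. ∎
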